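\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\SO}{\mathcal{SO}(3)}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Global Decoupled Tracking for Quadrotors with Reference Preview\\ and an Arbitrarily Small Yaw Torque Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attitude controller for a quadrotor is decoupled if yaw errors have no effect on the thrust direction, and hence none on the position. Kooijman, Schoellig and Antunes obtained decoupled, almost global, asymptotic tracking with the angular velocity as an unconstrained input. On a real vehicle the yaw torque is weak, and tilting produces inertial torques that can exceed it. In this paper we show that this does not prevent decoupled tracking. We consider the undisturbed rigid body with any known inertia matrix, a yaw torque limit $\mu$, and no prescribed limit on the roll and pitch torques. The reference has bounded angular velocity and acceleration, is known over a finite window ahead, and requires a yaw torque below $\mu$ by an arbitrarily small margin. We obtain exactly decoupled tracking from every initial state, exponentially on bounded sets of initial errors. If the reference thrust is bounded away from zero and bounded together with two derivatives, the result extends to the full position loop. For references that use at most half of $\mu$, the optimal worst-case settling time of decoupled attitude control is of order $\mu^{-1}$, $\mu^{-7/5}$ or $\mu^{-2}$ as $\mu\to0$, according to the symmetry of the inertia. Preview is not needed for axisymmetric vehicles, but deterministic decoupled laws cannot dispense with it in general.
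\end{abstract}

\section{Introduction}
The position of a quadrotor depends on its attitude only through the thrust direction, a point of the sphere $\mathcal S^2$. The remaining angle about this direction, the yaw, is driven by rotor drag and is weakly actuated. It is therefore desirable that the inner loop of a cascaded controller correct the yaw without disturbing the thrust direction.

Kooijman, Schoellig and Antunes~\cite{KSA} achieve this with a parameterization on $\mathcal S^2\times\mathcal S^1$. Their main result \cite[Theorem~3]{KSA} gives asymptotic attitude tracking from almost every initial attitude when the angular velocity can be chosen freely. Stability of the cascade with the position loop is left open. Related designs are the kinematic geodesic feedback of~\cite{Markdahl}, the tilt-prioritized controller of~\cite{Brescianini}, and the torque-level decoupling of~\cite{Gamagedara} for axisymmetric vehicles with unconstrained torque. Global tracking has been obtained by hybrid feedback, see~\cite{Casau}, and recently with all inputs saturated in~\cite{Martins}. The inner loop of~\cite{Martins} acts on the full attitude error. It assumes a diagonal inertia matrix $J$ and a yaw torque limit larger than
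$$J_{33}U_{\dot\omega}+\tfrac12|J_{11}-J_{22}|U_\omega^2,$$
where $U_\omega$ and $U_{\dot\omega}$ bound the reference angular velocity and acceleration \cite[Assumption~1]{Martins}.

However, a condition of this kind asks the yaw actuator to dominate the inertial torques, which a slow vehicle cannot do. A reference may need no yaw torque at all, while the same maneuver flown with a yaw offset needs a large one. The yaw angle then behaves as a pendulum under a strong, aperiodic forcing, and decoupling forbids changing the thrust direction to help it.

In this paper, we show that no such domination is needed. For every inertia matrix, and every reference with bounded angular velocity and acceleration whose own yaw torque stays below the limit $\mu$ by a positive margin, we obtain decoupled tracking that is global, and exponential on bounded sets (Theorem~\ref{th:main}). The condition on $\mu$ is necessary, apart from the margin. Under a regularity and positivity assumption on the reference thrust, we also prove stability of the complete cascade (Theorem~\ref{th:all}). The settling time of the inner loop has the optimal worst-case order in $\mu$ when the margin is $\mu/2$ (Theorem~\ref{th:lower}).

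The control law plans once, using a finite preview of the reference. Preview can be dropped if the vehicle is axisymmetric or $\mu$ is large, but not in general (Theorem~\ref{th:preview}). Unlike~\cite{Martins}, we do not prescribe limits on the roll and pitch torques (see Remark~\ref{rem}), and we do not study disturbances.

The main step is a controllability theorem for a forced pendulum with a small input (Theorem~\ref{th:steer}). The idea that reachable sets grow in volume under an incompressible drift is taken from~\cite{CS,BIN}. There the input acts in all directions and the drift is bounded; neither holds here. We combine this idea with the classical intersection argument for area-preserving maps of an annulus~\cite{SM}. For the unforced pendulum, the order of the minimum time is known~\cite{Ovseevich}. Our lower bounds exploit autoresonance~\cite{Fajans}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:inner} develops the inner loop, and Section~\ref{sec:outer} adds the position loop. Section~\ref{sec:limits} gives the maneuvers that show the results to be sharp, and Section~\ref{sec:conclusion} concludes.

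\section{Problem formulation}\label{sec:problem}
Let $e_1,e_2,e_3$ be the standard basis, let $S(a)b=a\times b$, and let $Z(\psi)=\exp(\psi S(e_3))$. The vehicle is described by
\begin{equation}\label{eq:model}
\begin{aligned}
\dot p&=v,& m\dot v&=mge_3-Tn,\qquad n:=Re_3,\\
\dot R&=RS(\omega),& J\dot\omega&=-\omega\times J\omega+\tau,
\end{aligned}
\end{equation}
with position $p$, velocity $v$, attitude $R\in\SO$, body angular velocity $\omega$, thrust $T$ and torque $\tau$. The inertia matrix $J=J^\top>0$ is arbitrary. The yaw torque is limited by
\begin{equation}\label{eq:limit}
|\tau_3|\le\mu .
\end{equation}
We call $J$ \emph{axisymmetric} if $J=\diag(J_1,J_1,J_3)$, and set
\begin{equation}\label{eq:gamma}
\gamma:=\begin{cases}
1&\text{if $J$ is axisymmetric},\\
2&\text{if $e_3$ is not an eigenvector of $J$},\\
7/5&\text{otherwise}.
\end{cases}
\end{equation}
Inputs are measurable, and relations involving them hold almost everywhere. The letters $C$ and $c$ denote positive constants that may change from line to line.

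\subsection{Reference trajectory}
An attitude reference is a solution of $\dot{\bar R}=\bar RS(\bar\omega)$ on $[0,\infty)$, with $\bar\omega$ continuous and piecewise $C^1$, such that
\begin{equation}\label{eq:M}
|\bar\omega|\le M,\qquad|\dot{\bar\omega}|\le M .
\end{equation}
Its thrust direction $\bar n=\bar Re_3$ may point anywhere. Its torque is $\bar\tau=J\dot{\bar\omega}+\bar\omega\times J\bar\omega$. The reference can be flown under~\eqref{eq:limit} only if $|\bar\tau_3|\le\mu$. We assume that, for some $\delta>0$,
\begin{equation}\label{eq:margin}
|\bar\tau_3(t)|\le\mu-\delta\quad\text{for all }t .
\end{equation}

Let $\bar\tau^\theta$ be the torque along $\bar RZ(\theta)$, for a constant $\theta$. For the version without preview we use the stronger condition
\begin{equation}\label{eq:offset}
|\bar\tau^\theta_3(t)|\le\mu-\delta\quad\text{for all }t,\theta .
\end{equation}
It holds if $\mu\ge\|J\|(M+M^2)+\delta$. For axisymmetric $J$ it coincides with~\eqref{eq:margin}, because $\bar\tau^\theta=Z(\theta)^\top\bar\tau$.

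\subsection{Decoupled tracking problem}
A control law is a deterministic rule, possibly with memory, that produces the input from the state and the reference. It is \emph{causal} if the input on $[0,t]$ depends on the reference only through its restriction to $[0,t]$. It is \emph{decoupled} if the curve $n(\cdot)$ depends only on $n(0)$, $\dot n(0)$ and $\bar n(\cdot)$. Thus the initial yaw angle, the initial yaw rate and the yaw reference have no influence on $n$. We seek a decoupled law that respects~\eqref{eq:limit} and stabilizes the error
$$E:=\|R-\bar R\|+|\omega-\bar\omega|$$
from every initial state.

\begin{remark}\label{rem}
One cannot also impose a fixed limit on $\tau_1,\tau_2$ for all initial states. For axisymmetric $J$,
$$R\tau=J_1\,n\times\ddot n+J_3\omega_3\dot n+J_3\dot\omega_3n .$$
Under a decoupled law, $n$ does not depend on $\omega_3(0)$. If $\dot n(0)\ne0$, the second term therefore makes $(\tau_1,\tau_2)$ unbounded as $|\omega_3(0)|\to\infty$. Our law keeps $\tau$ uniformly bounded on each bounded set of initial errors.
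\end{remark}

\section{Inner loop tracking with limited yaw torque}\label{sec:inner}
Sections~\ref{sec:param} and~\ref{sec:input} split the attitude dynamics into a free motion of $n$ and a forced pendulum for an angle $\psi$. Sections~\ref{sec:tilt} and~\ref{sec:yaw} treat these two parts, and Section~\ref{sec:law} combines them.

\subsection{Parameterization by a parallel frame}\label{sec:param}
Parallel transport along a geodesic is used in~\cite{KSA} to define the yaw error. Transport along the actual path of $n$, as in~\cite{Bishop}, has no singularity. Let $Q\in\SO$ satisfy
\begin{equation}\label{eq:frame}
\dot Q=S(n\times\dot n)Q,\qquad Q(0)e_3=n(0).
\end{equation}
Then $Qe_3=n$ and $\dot Q=QS(w)$, where
$$w=Q^\top(n\times\dot n),\qquad\dot w=Q^\top(n\times\ddot n)$$
are both orthogonal to $e_3$. Conversely, every $w(t)\perp e_3$ defines such a frame through $\dot Q=QS(w)$. Every attitude trajectory with third column $n$ has the form $R=QZ(\psi)$. With $y:=Z(\psi)^\top w$ and $\Omega:=\dot\psi=\omega_3$,
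\begin{equation}\label{eq:omega}
\begin{aligned}
\omega&=y+\Omega e_3,\\
\dot\omega&=R^\top(n\times\ddot n)-\Omega\,e_3\times y+\dot\Omega e_3 .
\end{aligned}
\end{equation}

\subsection{Input transformation}\label{sec:input}
Insert~\eqref{eq:omega} in $\tau_3=e_3^\top(J\dot\omega+\omega\times J\omega)$. The terms containing $\Omega$ cancel, since $e_3^\top(y\times Je_3)=e_3^\top J(e_3\times y)$. With $u:=\tau_3/J_{33}$ and $\eps:=\mu/J_{33}$ we obtain
\begin{equation}\label{eq:yaw}
\dot\psi=\Omega,\qquad\dot\Omega=f(t,\psi)+u,\qquad|u|\le\eps,
\end{equation}
where
\begin{equation}\label{eq:f}
f=-\frac{e_3^\top JZ(\psi)^\top\dot w}{J_{33}}-\partial_\psi V,\qquad V:=-\frac{y^\top Jy}{2J_{33}} .
\end{equation}
Here we used $\partial_\psi y=-e_3\times y$. Note that $f$ is a trigonometric polynomial in $\psi$ of degree at most two, without constant term. If $e_3$ is an eigenvector of $J$, then $f=-\partial_\psi V$. If $J$ is axisymmetric, then $f=0$.

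We may thus take $u$ and the tangential part of $\ddot n$ as inputs. They are realized by
\begin{equation}\label{eq:tau}
\begin{aligned}
\tau={}&J\big[R^\top(n\times\ddot n)-\omega_3e_3\times\omega+(f+u)e_3\big]\\
&+\omega\times J\omega,
\end{aligned}
\end{equation}
for which $\tau_3=J_{33}u$.

\subsection{Controlling $n\in\mathcal S^2$}\label{sec:tilt}
As in hybrid designs on the sphere~\cite{Casau}, a logic variable removes the topological obstruction. Let $\bar Q$ be the frame~\eqref{eq:frame} along $\bar n$, with $\bar Q(0)$ a fixed function of $\bar n(0)$. Write $\bar R=\bar QZ(\bar\psi)$ and $x:=\bar Q^\top n$. Set $b=e_1$ if $x_1(0)\le0$, and $b=-e_1$ otherwise. The stereographic coordinate
$$z:=\frac{(x_2,x_3)}{1-b^\top x}-(0,1)$$
maps $\mathcal S^2\setminus\{b\}$ diffeomorphically onto $\mathbb R^2$, and $e_3$ to $0$. Given a rate $\lambda>0$, put $k=2\lambda$ and choose $\ddot n$ so that
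\begin{equation}\label{eq:tilt}
\ddot z=-2k\dot z-k^2z .
\end{equation}

For unit vectors $a\ne-a'$, let
$$\Pi(a,a'):=I+S(a\times a')+\frac{S(a\times a')^2}{1+a^\top a'}$$
be the smallest rotation taking $a$ to $a'$. Then $\Lambda(z):=\Pi(-b,x)\Pi(-b,e_3)^\top$ is smooth on $\mathbb R^2$, with $\Lambda(z)e_3=x$ and $\Lambda(0)=I$. Define the commanded attitude
$$R_c:=\bar Q\Lambda(z)Z(\bar\psi),\qquad\text{so that }R_ce_3=n .$$
For two attitude trajectories we write
$$\mathcal D(R_a,R_b):=\|R_a-R_b\|+|\omega_a-\omega_b|+|\dot\omega_a-\dot\omega_b| .$$

\begin{theorem}\label{th:tilt}
Assume~\eqref{eq:M}. Under~\eqref{eq:tilt}, $n$ exists for all $t\ge0$ and depends only on $n(0)$, $\dot n(0)$ and $\bar n$. If $E(0)\le r$, then
\begin{equation}\label{eq:Rc}
\mathcal D(R_c,\bar R)(t)\le Ce^{-\lambda t}E(0),
\end{equation}
where $C$ depends only on $M$, $\lambda$ and $r$.
\end{theorem}
\begin{proof}
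The first claim holds because~\eqref{eq:tilt} is linear and $n=\bar Qx$. We have $|x-e_3|=|n-\bar n|$ and
$$\bar Q\dot x=\dot n-\dot{\bar n}-(\bar n\times\dot{\bar n})\times(n-\bar n).$$
The chart is smooth on the compact hemisphere $b^\top x\le0$, so $|(z,\dot z)(0)|\le CE(0)$. Hence $z$, $\dot z$ and $\ddot z$ are bounded by $Ce^{-\lambda t}E(0)$. Finally, $\bar R^\top R_c=Z(\bar\psi)^\top\Lambda(z)Z(\bar\psi)$ equals $I$ at $z=0$, and $|\dot{\bar\psi}|,|\ddot{\bar\psi}|\le M$. Differentiating twice gives~\eqref{eq:Rc}.
\end{proof}

\subsection{Controlling $\psi\in\mathcal S^1$}\label{sec:yaw}
Once $n$ is fixed, $f$ is a given function of $(t,\psi)$, which may be far larger than $\eps$. In this section, $f$ is any trigonometric polynomial in $\psi$ of degree at most two, without constant term, with piecewise continuous coefficients and $|f|\le G$. The state $(\psi,\Omega)$ lies on the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$. An \emph{essential loop} is the image of a closed curve with nonzero winding number around the cylinder.

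We first show that reachable sets come to contain an essential loop. We then show that a constant input makes one such loop meet another. Let
$$\rho(\sigma):=\max\{\sigma^{1/3},\sigma\},\qquad C_0:=2000\pi .$$

\begin{lemma}\label{lem:loop}
Fix an initial state and $h>0$, and let $t_*=C_0h/\eps$. Suppose that every solution of~\eqref{eq:yaw} from this state satisfies
\begin{equation}\label{eq:modulus}
|\Omega(t)-\Omega(s)|\le\tfrac h2\,\rho(h|t-s|),\qquad s,t\in[0,t_*].
\end{equation}
Then the set reachable at time $t_*$ contains an essential loop.
\end{lemma}
\begin{proof}
Replacing $(t,\Omega,f,\eps)$ by $(ht,\Omega/h,f/h^2,\eps/h^2)$, we may assume $h=1$. Regard $\psi$ as a real number, and let $K_t\subset\mathbb R^2$ be the set reachable at time $t$. With $U(t)=\int_0^tu$ and $\Omega=\Omega_1+U$, the system reads
$$\dot\psi=\Omega_1+U,\qquad\dot\Omega_1=f(t,\psi).$$
By Gronwall's inequality, solutions on $[0,t_*]$ are Lipschitz functions of $U$ in the supremum norm. The admissible $U$ form a compact convex set, so $K_t$ is compact and path connected. Its projections on the $\psi$ and $\Omega$ axes are intervals, whose lengths $W(t)$ and $H(t)$ are continuous.

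\emph{Step 1: width produces area.} We claim that
\begin{equation}\label{eq:area}
\area K_t\ge2\eps\int_0^tW .
\end{equation}
Divide $[0,t]$ into steps of length $\Delta$. Replace the input by jumps of $\Omega$, of size at most $\eps\Delta$, at the times $\Delta,2\Delta,\dots,t$. Each resulting step function $U$ is within $\eps\Delta$ of an admissible $U$, and conversely. The new reachable sets $K_s^\Delta$ are therefore compact, connected, and within Hausdorff distance $O(\Delta)$ of $K_s$, uniformly in $s\le t$.

Between jumps, the flow preserves area. A jump adds at least $2\eps\Delta$ to the measure of every nonempty vertical section. Hence
$$\area K_t^\Delta\ge2\eps\Delta\sum_i\big(W(i\Delta)-O(\Delta)\big).$$
Since $K_t$ is compact, the areas of its $O(\Delta)$-neighborhoods tend to $\area K_t$, and~\eqref{eq:area} follows.

The inputs $\pm\eps$ give different trajectories, so $\int_0^tW>0$ for $t>0$. By~\eqref{eq:area}, also $H(t)>0$ for $t>0$.

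\emph{Step 2: height produces width.} Let $\beta(H):=\min\{H^4,H^2\}$. We claim that
\begin{equation}\label{eq:shear}
\int_0^t\beta(H)\le324\int_0^tW .
\end{equation}
By~\eqref{eq:modulus}, $|H(t)-H(s)|\le\rho(|t-s|)$. Fix $t>0$, write $H_t=H(t)$, and define $\ell=\ell(t)$ by $\rho(\ell)=H_t/2$. Then $H_t\ell\ge\beta(H_t)/8$, and $0<\ell<t$ because $H(0)=0$.

Take two solutions whose angle difference $D$ has $\dot D(t)=H_t$. On $[t-\ell,t]$ we have $\dot D\ge H_t/2$ by~\eqref{eq:modulus}, and $W\ge|D|$. Thus
$$\int_{t-\ell}^tW\ge\int_{t-\ell}^{t-\ell/2}\!\big(D(s+\tfrac\ell2)-D(s)\big)ds\ge\frac{H_t\ell^2}8,$$
which is at least $\ell\beta(H_t)/64$. On the same interval $H\le\frac32H_t$, so $\beta(H)\le\frac{81}{16}\beta(H_t)$. This proves the inequality in~\eqref{eq:shear} for integrals over $[t-\ell,t]$.

Repeat the argument from $t-\ell(t)$, and so on. The endpoints decrease to a zero of the continuous function $\ell$, which must be $0$. Summing gives~\eqref{eq:shear}.

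\emph{Step 3: the set wraps around.} Suppose that for no $t\le t_*$ does $K_t$ contain two points differing by $(2\pi j,0)$ with $j\in\mathbb Z\setminus\{0\}$. Then each horizontal section has measure at most $2\pi$, so $\area K_t\le H\min\{W,2\pi\}$. Define
$$Y(t):=\frac{\eps}{325\pi}\int_0^t\big(W+\beta(H)\big),$$
which is positive for $t>0$. By~\eqref{eq:area} and~\eqref{eq:shear},
$$Y\le\frac{\area K_t}{2\pi}\le\min\{WH,H\}.$$
If $H\le1$, then $Y\le1$ and $W+H^4\ge(WH)^{4/5}\ge Y^{4/5}$. If $H>1$, then $\beta(H)\ge\max\{1,Y^2\}$. In both cases
$$\dot Y\ge\frac\eps{325\pi}\max\{Y^{4/5},Y^2\}.$$
Since $\int_0^\infty dY/\max\{Y^{4/5},Y^2\}=6$, this gives $t_*\le1950\pi/\eps$, a contradiction.

Hence two such points exist at some time. Applying $u=0$ to both, we find two such points in $K_{t_*}$. A path in $K_{t_*}$ joining them projects to an essential loop.
\end{proof}

An essential loop $\Gamma$ separates the two ends of the cylinder. Let $O^+(\Gamma)$ and $O^-(\Gamma)$ be the components of its complement containing the upper and the lower end. Define its mean height by
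$$\hgt\Gamma:=N-\frac1{2\pi}\area\big(O^+(\Gamma)\cap\{\Omega<N\}\big),$$
for any $N>\max_\Gamma\Omega$. This number does not depend on $N$, and it lies between $\min_\Gamma\Omega$ and $\max_\Gamma\Omega$.

\begin{lemma}\label{lem:height}
(a) If an essential loop $\Gamma_t$ is carried by the flow of~\eqref{eq:yaw} with a constant input $u$, then $\frac d{dt}\hgt\Gamma_t=u$. (b) Two essential loops with the same mean height intersect.
\end{lemma}
\begin{proof}
(a) The flow preserves area and winding numbers. It also preserves each end, since $\dot\Omega$ is bounded, so it carries the sets $O^+(\Gamma_t)$ onto one another. On a bounded time interval, take $N$ above all the loops. The area of $O^+(\Gamma_t)\cap\{\Omega<N\}$ then decreases at the rate of the flux through the circle $\Omega=N$. This flux is $\int_0^{2\pi}(f+u)\,d\psi=2\pi u$.

(b) Let $\Gamma$ and $\Gamma'$ be disjoint. Follow a vertical line from the lower end until it first meets one of them, say $\Gamma'$. The meeting point lies in $O^-(\Gamma)$, and hence so does the connected set $\Gamma'$. Therefore $O^+(\Gamma)$ misses $\Gamma'$, and $O^+(\Gamma)\subset O^+(\Gamma')$. A boundary point of $O^+(\Gamma')$ lies in $\Gamma'\subset O^-(\Gamma)$. Thus $O^+(\Gamma')\cap O^-(\Gamma)$ is open and nonempty, and $\hgt\Gamma'<\hgt\Gamma$.
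\end{proof}

These two lemmas lead to the following controllability result.

\begin{theorem}\label{th:steer}
Let $\gamma=2$, or let one of the following hold:
\begin{itemize}
\item $\gamma=7/5$ and $f=-\partial_\psi V$, where $V$ is Lipschitz and $|V|,|\partial_tV|\le G$;
\item $\gamma=1$ and $f=0$.
\end{itemize}
For every $\Omega_0>0$ there is $C=C(G,\Omega_0)$ with the following property. If $\eps>0$ and $t_f\ge C\max\{1,\eps^{-\gamma}\}$, then~\eqref{eq:yaw} can be steered on the cylinder from any state with $|\Omega|\le\Omega_0$ at time $0$ to any such state at time $t_f$.
\end{theorem}
\begin{proof}
We may assume that $\eps$ is below a small constant depending on $G$ and $\Omega_0$, since a smaller input bound can always be used. We first prove:

$(*)$ \emph{At some time $t'\le C/\eps$, the reachable set contains an essential loop on which $|\Omega|\le C\eps^{1-\gamma}$.}

As $|\dot\Omega|\le G+\eps$, condition~\eqref{eq:modulus} holds with $h=\sqrt{2(G+\eps)}$. Lemma~\ref{lem:loop} gives a loop at time $t_a=C_0\sqrt{2(G+\eps)}/\eps$, on which $|\Omega|\le\Omega_0+(G+\eps)t_a$. This proves $(*)$ for $\gamma=2$. With $G$ replaced by $0$, it proves $(*)$ for $\gamma=1$.

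For $\gamma=7/5$, let $N=\kappa\eps^{-2/5}$, with $\kappa=\kappa(G)$ chosen below. For small $\eps$ we have $N>\Omega_0$ and $N\eps\le1$. If no solution reaches $|\Omega|=N$ by time $t_a$, the loop just found proves $(*)$. Otherwise, follow one solution until $|\Omega|=N$, and restart from that time and state.

Along every solution, $\frac d{dt}(\frac12\Omega^2+V)=\partial_tV+\Omega u$. As long as $N/2\le|\Omega|\le2N$, this yields
\begin{equation}\label{eq:adiabatic}
|\Omega(t)-\Omega(s)|\le c_1\frac{1+\sigma}N,
\end{equation}
where $\sigma=|t-s|$ and $c_1=4G+4$. For $\sigma\ge1$, the right side is at most $2c_1\sigma/N$. For $\sigma\le1$, the left side is at most
$$\min\Big\{(G+1)\sigma,\frac{2c_1}N\Big\}\le\big((G+1)\sigma\big)^{1/3}\Big(\frac{2c_1}N\Big)^{2/3}.$$
Hence~\eqref{eq:modulus} holds in this range with $h=c_2N^{-1/2}$, for a suitable $c_2=c_2(G)$. The corresponding time is
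$$t_*=C_0h/\eps=C_0c_2\kappa^{-5/2}N^2 .$$
Choose $\kappa$ so that $c_1C_0c_2\kappa^{-5/2}\le1/4$. Then, for small $\eps$, \eqref{eq:adiabatic} bounds the change of $\Omega$ during this time by $c_1/N+N/4<N/2$. So no solution leaves the range, Lemma~\ref{lem:loop} applies, and $(*)$ follows.

The change $(t,\Omega)\mapsto(t_f-t,-\Omega)$ preserves the hypotheses. Thus $(*)$ gives a loop $\Gamma$ reachable at time $t'$, and a loop $\Gamma'$ at a time $t_f-t''$ from every point of which the target is reached at time $t_f$. Here $t',t''\le C/\eps$, and both mean heights are $O(\eps^{1-\gamma})$. On $[t',t_f-t'']$ apply the constant input
$$u=\frac{\hgt\Gamma'-\hgt\Gamma}{t_f-t'-t''}.$$
It is admissible if $t_f\ge C\eps^{-\gamma}$ with $C$ large. By Lemma~\ref{lem:height}, it carries some point of $\Gamma$ to a point of $\Gamma'$. Concatenating the three inputs concludes the proof.
\end{proof}

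\subsection{Inner-loop control law}\label{sec:law}
Since $R_ce_3=n$, we can write $R_c=QZ(\psi_c)$. The angle $\psi_c$ satisfies the differential equations in~\eqref{eq:yaw} with $u_c=\tau_{c,3}/J_{33}$, where $\tau_c$ is the torque along $R_c$. Let $e:=\psi-\psi_c$, with $e(0)\in(-\pi,\pi]$, so that $R=R_cZ(e)$. We use
\begin{equation}\label{eq:u}
\begin{aligned}
u=\sat_\eps\big(&\ddot\psi_d-f(t,\psi)\\
&-2k(\dot\psi-\dot\psi_d)-k^2(\psi-\psi_d)\big),
\end{aligned}
\end{equation}
where $\sat_\eps$ is the projection on $[-\eps,\eps]$. The command $\psi_d$ is selected at $t=0$, using a threshold $E_0$ and a horizon $t_f$ specified in the proof below.
\begin{itemize}
\item If $E(0)\le E_0$, then $\psi_d=\psi_c$.
\item Otherwise, $\psi_d$ is a solution of~\eqref{eq:yaw} on $[0,t_f]$ from $(\psi,\Omega)(0)$ to $(\psi_c,\dot\psi_c)(t_f)$ on the cylinder. After $t_f$ it continues as $\psi_c$, up to a multiple of $2\pi$.
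\end{itemize}
The second case is a two-point boundary value problem for a scalar equation, and any of its solutions may be selected. Its data are available at $t=0$, because decoupling makes $n$, and hence $f$, computable from the reference on $[0,t_f]$. The main result of the paper follows.

\begin{theorem}\label{th:main}
Let $J$ be any inertia matrix, let $\mu,\lambda>0$, and let the reference satisfy~\eqref{eq:M} and~\eqref{eq:margin}. The law \eqref{eq:tau}, \eqref{eq:tilt}, \eqref{eq:u} is decoupled, respects~\eqref{eq:limit}, and is defined for all $t\ge0$ from every initial state in $\SO\times\mathbb R^3$. For every $r>0$, the following hold whenever $E(0)\le r$.

(i) With $C_1=C_1(J,M,\lambda,r,\mu,\delta)$,
$$E(t)+|\tau(t)-\bar\tau(t)|\le C_1e^{-\lambda t}E(0),\qquad t\ge0 .$$

(ii) With $\gamma$ as in~\eqref{eq:gamma}, $C_2=C_2(J,M,\lambda,r)$ and
$$t_s:=C_2\max\{1,\mu^{-\gamma},\log(1/\delta)\},$$
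we have $E(t)\le C_2e^{-\lambda t}E(0)$ for $t\ge t_s$. Only the part of the reference on $[0,t_s]$ is needed in advance.

(iii) If~\eqref{eq:offset} holds, there is also a causal law that is decoupled, respects~\eqref{eq:limit} and satisfies (i).
\end{theorem}
\begin{proof}
Decoupling follows from Theorem~\ref{th:tilt}, and~\eqref{eq:limit} from $\tau_3=J_{33}u$. Below, $C$ depends only on $J,M,\lambda,r$. We take $r$ to be a positive integer and the constants to be nondecreasing in $r$. The law uses the smallest such $r\ge E(0)$, so one law serves all initial states.

Since $n=R_ce_3$, estimate~\eqref{eq:Rc} bounds $w$, $\dot w$ and $\dot\psi_c$. By~\eqref{eq:f}, the hypotheses of Theorem~\ref{th:steer} hold with $\gamma$ as in~\eqref{eq:gamma} and with $G,\Omega_0\le C$. In particular, $\dot\Omega$ is bounded and solutions exist for all time. Also,
\begin{equation}\label{eq:tauc}
|\tau_c-\bar\tau|\le Ce^{-\lambda t}E(0).
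\end{equation}

\emph{Small errors.} Let $E(0)\le1$. By~\eqref{eq:Rc}, $|e(0)|+|\dot e(0)|\le CE(0)$. With $\psi_d=\psi_c$ and no saturation, $\ddot e=-2k\dot e-k^2e$. So $e$, $\dot e$ and $\ddot e$ are bounded by $Ce^{-\lambda t}E(0)$. Along this solution, the argument of $\sat_\eps$ is
$$u_c+f(t,\psi_c)-f(t,\psi)-2k\dot e-k^2e .$$
By~\eqref{eq:tauc}, it differs from $\bar\tau_3/J_{33}$ by at most $CE(0)$. Set $E_0=\min\{1,\delta/(CJ_{33})\}$. By~\eqref{eq:margin}, no saturation occurs if $E(0)\le E_0$. Then $\mathcal D(R,\bar R)\le Ce^{-\lambda t}E(0)$, which gives (i) and (ii).

\emph{Large errors.} Let $E_0<E(0)\le r$. Take $t_f=C\max\{1,\mu^{-\gamma},\log(1/\delta)\}$, with $C$ so large that Theorem~\ref{th:steer} applies and the right side of~\eqref{eq:tauc} is at most $\delta$ for $t\ge t_f$. The command $\psi_d$ then exists, and it solves~\eqref{eq:yaw} with an admissible input on all of $[0,\infty)$. It therefore solves the closed loop, and $\psi=\psi_d$ by uniqueness.

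For $t\ge t_f$ we have $R=R_c$, so~\eqref{eq:Rc} and~\eqref{eq:tauc} give (ii), and give (i) for these times. On $[0,t_f]$ we have $|\Omega|\le\Omega_0+(G+\eps)t_f$, so $E$ and $\tau$ are bounded by~\eqref{eq:omega} and~\eqref{eq:tau}. Multiplying this bound by $e^{\lambda t_f}/E_0$ gives a constant for (i).

\emph{The causal law.} Only large errors need a change. By~\eqref{eq:Rc}, the torque along $R_cZ(\theta)$ differs from $\bar\tau^\theta$ by at most $Ce^{-\lambda t}$, uniformly in $\theta$. Let $\delta'=\delta/(2J_{33})$. By~\eqref{eq:offset}, there is a time $t_1=C\max\{1,\log(1/\delta)\}$ after which
$$|\ddot\psi_c-f(t,\psi_c+\theta)|\le\eps-\delta'\quad\text{for all }\theta .$$
Apply $u=0$ until $t_1$. Then use~\eqref{eq:u} with $\psi_d=\psi_c+e_d$, where $e_d$ is the minimum-time trajectory from $(e,\dot e)(t_1)$ to rest at zero subject to $|\ddot e_d|\le\delta'$. This command is admissible and causal. It equals $\psi_c$ after a uniformly bounded time, and (i) follows as before.
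\end{proof}

\section{Outer loop and overall control law}\label{sec:outer}
Now let the reference be a solution of the whole model~\eqref{eq:model}. Assume that its thrust is $C^1$ and piecewise $C^2$, with
\begin{equation}\label{eq:T}
\bar T\ge T_0>0,\qquad\bar T,\ \dot{\bar T},\ \ddot{\bar T}\ \text{bounded}.
\end{equation}
Both $\bar T$ and $\bar n$ are then determined by $\bar p$. Let $\tilde p=p-\bar p$, $\tilde v=v-\bar v$ and $E_p:=E+|\tilde p|+|\tilde v|$.

\subsection{Outer loop}
As in~\cite{KSA}, we use a saturated PD law. Fix any $\delta_T\in(0,T_0/2]$, and let $k_p=\delta_T/(2\sqrt3\,m)$. With $\tanh$ acting componentwise, set
\begin{equation}\label{eq:outer}
\begin{aligned}
a_d&=\bar T\bar n/m+k_p(\tanh\tilde p+\tanh\tilde v),\\
T&=m|a_d|,\qquad n_d=a_d/|a_d| .
\end{aligned}
\end{equation}
Then $|T-\bar T|\le\delta_T$, the angle between $n_d$ and $\bar n$ is at most $\pi/6$, and
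\begin{equation}\label{eq:pos}
\dot{\tilde v}=-k_p(\tanh\tilde p+\tanh\tilde v)+d,
\end{equation}
where $d:=|a_d|(n_d-n)$. Differentiating~\eqref{eq:outer} along~\eqref{eq:pos} expresses $\dot n_d$ and $\ddot n_d$ as functions of $(t,p,v,n,\dot n)$.

\subsection{Overall control law}
We apply the construction of Section~\ref{sec:tilt} with $\bar R$ replaced by
$$R_d:=\Pi(\bar n,n_d)\bar R,$$
whose third column is $n_d$. This defines $z$, $\ddot n$ and $R_c$. We then use~\eqref{eq:tau} and~\eqref{eq:u}, selecting $\psi_d$ with $E_p(0)$ in place of $E(0)$.

\begin{theorem}\label{th:all}
Assume~\eqref{eq:M}, \eqref{eq:margin} and~\eqref{eq:T}. From every initial state, the overall closed loop is defined for all $t\ge0$ and satisfies~\eqref{eq:limit} and $|T-\bar T|\le\delta_T$. The curves $p$, $T$ and $n$ depend only on $\bar p$ and $(p,v,n,\dot n)(0)$. For every $r>0$ there are $C,\lambda'>0$ such that $E_p(0)\le r$ implies
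$$E_p(t)+|\tau(t)-\bar\tau(t)|\le Ce^{-\lambda't}E_p(0).$$
The law uses a finite preview. Under~\eqref{eq:offset}, it can be made causal.
\end{theorem}
\begin{proof}
Equations~\eqref{eq:tilt}, \eqref{eq:outer} and~\eqref{eq:pos}, together with the frame along $n_d$, form a closed system containing no yaw variable. This gives the claimed dependence.

Let $E_p(0)\le r$. At $t=0$ we have $|n-n_d|+|\dot n-\dot n_d|\le CE_p(0)$. As in Theorem~\ref{th:tilt}, it follows that $|(z,\dot z)|\le Ce^{-\lambda t}E_p(0)$, and $|d|\le C|z|$. The function
$$L=\tfrac12|\tilde v|^2+k_p\sum_i\log\cosh\tilde p_i$$
satisfies $\dot L=-k_p\tilde v^\top\tanh\tilde v+\tilde v^\top d\le\sqrt{2L}\,|d|$. So $(\tilde p,\tilde v)$ stays in a ball depending on $r$, and this system has a solution for all time.

On that ball, $s\tanh s\ge cs^2$ for each component $s$. Let $L_\eta=L+\eta\,\tilde p^\top\tilde v$. Then
\begin{align*}
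\dot L_\eta\le{}&-(k_pc-\eta)|\tilde v|^2-\eta k_pc|\tilde p|^2+\eta k_p|\tilde p||\tilde v|\\
&+(|\tilde v|+\eta|\tilde p|)|d| .
\end{align*}
For small $\eta>0$, $L_\eta$ is comparable to $|(\tilde p,\tilde v)|^2$ and $\dot L_\eta\le-cL_\eta+C|d|^2$. Hence, for some $\lambda'\in(0,\lambda]$,
$$\zeta:=|(\tilde p,\tilde v,z,\dot z)|\le Ce^{-\lambda't}E_p(0).$$

By~\eqref{eq:pos}, $\dot{\tilde v}=O(\zeta)$. So $a_d-\bar T\bar n/m$ and its first derivative are $O(\zeta)$. It follows that $\dot n_d$ is bounded, and that $\dot n-\dot n_d$, $\dot d$ and $\ddot{\tilde v}$ are $O(\zeta)$. Then the second derivative of $a_d-\bar T\bar n/m$ is $O(\zeta)$ as well, and $\mathcal D(R_d,\bar R)\le C\zeta$. In particular, $R_d$ obeys bounds of the form~\eqref{eq:M}. The last step in the proof of Theorem~\ref{th:tilt} gives $\mathcal D(R_c,R_d)\le C\zeta$.

Thus~\eqref{eq:Rc} holds with $\lambda'$ and $E_p(0)$ in place of $\lambda$ and $E(0)$. The analysis of the yaw loop in Theorem~\ref{th:main} uses only this estimate, the identity $R_ce_3=n$, and the fact that $n$ and $R_c$ do not depend on $u$. It therefore applies here and concludes the proof.
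\end{proof}

\section{Worst-case maneuvers}\label{sec:limits}
In this section, we show that the exponent $\gamma$ and the use of preview cannot be avoided. Call a law \emph{consistent} if $E(0)=0$ implies $E\equiv0$, as stability requires. Under a consistent decoupled law, the condition
\begin{equation}\label{eq:notilt}
n(0)=\bar n(0),\qquad\dot n(0)=\dot{\bar n}(0)
\end{equation}
implies $n\equiv\bar n$, whatever the initial yaw state.

We identify vectors orthogonal to $e_3$ with complex numbers, so that $y=e^{-i\psi}w$. If $\gamma=7/5$, a constant rotation of the body axes about $e_3$ gives $J=\diag(J_1,J_2,J_3)$ with $J_1>J_2$. Then~\eqref{eq:f} becomes
\begin{equation}\label{eq:q}
f=\tfrac12\operatorname{Im}(qe^{-2i\psi}),\qquad q:=\frac{J_1-J_2}{J_3}\,w^2 .
\end{equation}

\subsection{The settling time}
For $\delta=\mu/2$ and small $\mu$, Theorem~\ref{th:main}(ii) brings $E$ permanently below any fixed level in time $O(\mu^{-\gamma})$. By the next result, no consistent decoupled law has a better order, even with unlimited preview.

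\begin{theorem}\label{th:lower}
For every $J$ and $M>0$ there are $c,\mu_0>0$ with the following property. For each $\mu\in(0,\mu_0]$ there exist a reference satisfying~\eqref{eq:M} and $\bar\tau_3\equiv0$, and an initial state satisfying~\eqref{eq:notilt} and $|\omega(0)|\le M$, such that every solution from this state with $n\equiv\bar n$ and $|\tau_3|\le\mu$ has
$$E(c\mu^{-\gamma})\ge M/2 .$$
\end{theorem}
\begin{proof}
For $\gamma=1$, take $\bar R=I$, $\omega(0)=Me_3$ and $c=J_{33}M/2$.

In the other two cases we construct $w$ and an initial yaw state, with $|w|$, $|\dot w|$ and $|\Omega(0)|$ bounded independently of $\eps$. We arrange that $w=0$ after a time $t_2=o(\eps^{-\gamma})$, and that every solution of~\eqref{eq:yaw} satisfies
\begin{equation}\label{eq:spin}
\Omega(t_2)\ge c'\eps^{1-\gamma}.
\end{equation}
Since $f=0$ after $t_2$, the yaw rate at time $\frac12c'\eps^{-\gamma}$ is then at least $\frac12c'\eps^{1-\gamma}$, which tends to infinity as $\eps\to0$.

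\emph{The reference yaw.} We need a solution $\bar\psi$ of~\eqref{eq:yaw} with $u=0$ and a rate bounded independently of $\eps$. We use the standard velocity bound for action minimizers, cf.~\cite{Mather}. Write $f=\partial_\psi\Phi$, with $\Phi$ periodic and $|\Phi|\le2\pi G$. Let $\bar\psi$ minimize $\int_0^{t_2}(\frac12\dot\psi^2+\Phi)\,dt$ with free endpoints. A minimizer exists by the direct method, and it solves $\ddot{\bar\psi}=f(t,\bar\psi)$.

On any unit interval, compare it with a path of constant speed at most $\pi$ that has the same endpoints modulo $2\pi$. This gives $\int\dot{\bar\psi}^2\le\pi^2+8\pi G$ over that interval. Since $|\ddot{\bar\psi}|\le G$, the rate is bounded. Continue $\bar\psi$ at constant rate after $t_2$.

By~\eqref{eq:omega}, $\bar R=QZ(\bar\psi)$ satisfies~\eqref{eq:M} with some constant independent of $\eps$. Slowing down time by a fixed factor makes this constant, and $|\omega(0)|$, at most $M$, and it changes $\mu$ by a fixed factor. It remains to obtain~\eqref{eq:spin}. Let
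\begin{align*}
\chi(x)&=\cos x-\sin x,\\
P(x)&=x-\sin x+1-\cos x .
\end{align*}
Then $P'=1-\chi$, and $P(x)\ge x^2/4$ for $|x|\le1$. Below, $\nu_0$ is a large constant independent of $\eps$.

\emph{The case $\gamma=2$.} Here $j:=J_{13}-iJ_{23}\ne0$, and
$$f=-J_{33}^{-1}\operatorname{Re}(je^{-i\psi}\dot w)+O(|w|^2).$$
Let $\alpha=\nu_0t+t^2/2$ and $t_2=1/(4\eps)$. Define $w$ on $[0,t_2]$ by
$$\dot w=-(J_{33}/j)(1-i)e^{i\alpha},\qquad w(t_2)=0 .$$
Integration by parts gives $|w|\le C/(\nu_0+t)$, with $C=C(J)$. Start at $\psi=0$, $\Omega=\nu_0$. Then $x=\psi-\alpha$ starts at rest at zero, and
$$\ddot x=-P'(x)+u+O\big((\nu_0+t)^{-2}\big).$$
As long as $|x|\le1$, it follows that
$$\sqrt{\dot x^2+2P(x)}\le\eps t+C/\nu_0\le1/2 .$$
This forces $|x|\le1/\sqrt2$, so the estimate holds up to $t_2$. Hence $\Omega(t_2)\ge\nu_0+t_2-1/2$, which gives~\eqref{eq:spin}.

\emph{The case $\gamma=7/5$.} Let $\nu=(\nu_0^2+4t)^{1/2}$ and $a=\dot\nu=2/\nu$. Let $\phi_*$ solve
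$$\ddot\phi_*=-\sin\phi_*+a,\quad\phi_*(0)=0,\quad\dot\phi_*(0)=\sqrt{\nu_0^2+2}.$$
Define $w$ through~\eqref{eq:q}, using the principal square root, from
$$q=1+(1+i)\,a\,e^{i\phi_*}.$$
The angle $\phi=2\psi$ then satisfies
$$\ddot\phi=-\sin\phi+F,\qquad F=a\chi(\phi-\phi_*)+2u .$$
Give it the same initial data as $\phi_*$. For large positive $\dot\phi$, put
$$A=(\dot\phi^2-2\cos\phi)^{1/2},\qquad\theta=\phi-A^{-2}\sin\phi .$$
We have $\dot A=\dot\phi F/A$ and $\dot\phi=A(1+2A^{-2}\cos\phi)^{1/2}$. Therefore
\begin{equation}\label{eq:normal}
\dot A=(1+h_1)F,\qquad\dot\theta=A+h_2+h_3F,
\end{equation}
where the $h_i$ are functions of $(\phi,A)$ with $h_1=O(A^{-2})$ and $h_2,h_3=O(A^{-3})$. Their first partial derivatives obey the same bounds.

For $\phi_*$ we have $F=a$, so $|A_*-\nu|\le C/\nu_0\le1$ by continuation. Thus $|q-1|\le1/2$ and $|\dot q|\le\sqrt2(|\dot a|+a\dot\phi_*)\le C$, so $w$ and $\dot w$ are bounded.

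Let $\xi=\theta-\theta_*$ and $\eta=A-A_*$. As long as $|\xi|,|\eta|\le1$, we have $\phi-\phi_*=\xi+O(\nu^{-2})(|\xi|+|\eta|)$. Subtracting the equations~\eqref{eq:normal} for $\phi$ and $\phi_*$ gives
\begin{align*}
\dot\xi&=\eta+O(\nu^{-3})(|\xi|+|\eta|+\eps),\\
\dot\eta&=-aP'(\xi)+O(a\nu^{-2})(|\xi|+|\eta|)+O(\eps).
\end{align*}
Let $L=\eta^2/2+aP(\xi)$. Using $\dot a<0$, $|\eta|\le\sqrt{2L}$ and $|\xi|\le2\sqrt{L/a}$, we obtain
$$\dot L\le C\nu^{-5/2}L+C\eps\sqrt L,\qquad L(0)=0 .$$
Since $\nu^{-5/2}$ is integrable in $t$, it follows that $\sqrt L\le C\eps t$. Thus $|\xi|+|\eta|\le C\eps t\nu^{1/2}$.

For a small constant $c$ and all small $\eps$, this bound is at most $1/2$ up to $t_1=c\,\eps^{-4/5}$. The estimates therefore hold until $t_1$, and $\dot\phi(t_1)\ge\nu(t_1)-3\ge\sqrt{t_1}$. Finally, bring $w$ linearly to zero on $[t_1,t_2]$, where $t_2=t_1+1$. This changes $\Omega$ by $O(1)$, and~\eqref{eq:spin} follows.
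\end{proof}

\subsection{The need for preview}
Without preview, a roll maneuver with a slightly varying rate can hold the vehicle at the wrong heading.

\begin{theorem}\label{th:preview}
Let $J=\diag(J_1,J_2,J_3)$ with $J_1\ne J_2$, let $M>0$, and let $\mu>0$ be small enough in terms of $J$ and $M$. Consider any deterministic law that is causal, consistent and decoupled, and that respects~\eqref{eq:limit}. Then there are a smooth reference with~\eqref{eq:M} and $\bar\tau_3\equiv0$, and an initial state, for which $E(t)$ does not tend to zero.
\end{theorem}
\begin{proof}
We may assume $J_1>J_2$. Take $\bar R(0)=I$ and $\bar\omega=\frac M2\sqrt{1+b(t)}\,e_1$, with $b$ smooth and small in $C^1$. Then~\eqref{eq:M} holds, $\bar\tau_3=0$, and we can take $Q=\bar R$. Start from~\eqref{eq:notilt} with $\psi=\pi$ and $\Omega=0$. By~\eqref{eq:q}, $x=\psi-\pi$ satisfies
$$\ddot x=-\tfrac12\varpi^2(1+b)\sin2x+u,\qquad\varpi^2:=\frac{(J_1-J_2)M^2}{4J_3}.$$
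Let $X=(\varpi x,\dot x)$ and $t_0=2\pi/\varpi$. For the linearization with $u=0$,
$$\tfrac d{dt}|X|^2=-2\varpi^2b\,x\dot x .$$
If $b=0$ and $X(0)\ne0$, then $x\dot x>0$ on some subinterval of $(0,t_0)$. A sufficiently small nonnegative smooth bump $b\not\equiv0$ supported there gives $|X(t_0)|<|X(0)|$. By compactness of the unit circle, there are finitely many bumps and a number $\vartheta<1$ such that, for each $X(0)$, one of the bumps gives $|X(t_0)|\le\vartheta|X(0)|$.

For the nonlinear equation with that bump and any admissible input, Gronwall's inequality gives
$$|X(t_0)|\le\vartheta|X(0)|+C(|X(0)|^3+\eps).$$
Fix $r_0\in(0,\varpi]$ with $Cr_0^2\le(1-\vartheta)/2$, and let $C\eps\le(1-\vartheta)r_0/2$. Then $|X(0)|\le r_0$ implies $|X(t_0)|\le r_0$.

By causality, $X(lt_0)$ is determined by $b$ on $[0,lt_0]$, for $l=0,1,\dots$. We can therefore define $b$ inductively, placing on $[lt_0,(l+1)t_0]$ the bump associated with $X(lt_0)$. For the resulting reference, $|\psi(lt_0)-\pi|\le1$ for all $l$, while $\bar\psi\equiv0$.
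\end{proof}

\section{Conclusion}\label{sec:conclusion}
We showed that, with a finite preview and unrestricted roll and pitch torques, any positive yaw torque margin allows global and exactly decoupled tracking for any inertia matrix. This holds for attitude references with bounded angular velocity and acceleration and, under~\eqref{eq:T}, for the complete cascade. The cost of a weak yaw actuator is a worst-case settling time of order $\mu^{-1}$, $\mu^{-7/5}$ or $\mu^{-2}$. Robustness of the planned transient to model errors, and joint limits on the individual rotors, remain to be studied.

\end{document}
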